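# Tight Linear Convergence of Infeasible Optimization with Orthogonal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The landing algorithm minimizes a function over the Stiefel manifold without retractions. Sun, Chen, Garcia and Shahrampour proved that it converges linearly near minimizers satisfying a Riemannian Polyak–Łojasiewicz (PŁ) inequality. Their iteration bound grows cubically in the reciprocal of the penalty parameter $\lambda$. It also depends on third-order smoothness and on the Frobenius norm of the gradient. For the same algorithm, this paper proves a dimension-free bound that needs only a Lipschitz gradient, holds on a whole PŁ basin, and is linear in $1/\lambda$. The bound consists of a linear rate and an initial delay, and both are tight up to absolute constants. A topological estimate shows that the step size need not shrink with $\lambda$ to keep the iterates near the manifold.

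## I. Introduction

Principal component analysis (PCA), dictionary learning and the training of networks with orthogonal layers all lead to the problem

$$\min_{x\in\mathbb R^{d\times r}} f(x)\quad\text{s.t.}\quad x\in \mathrm{St}\triangleq\{x: x^\top x=I_r\}.\tag{1}$$

Feasible methods return to the Stiefel manifold $\mathrm{St}$ after each step, usually through a matrix factorization. The *landing algorithm* [2], [3] uses only matrix products. It takes steps of size $\alpha$ along the sum of a tangential direction and $\lambda$ times a direction that restores feasibility.

Sun et al. [1] proved local linear convergence of this algorithm under a PŁ condition with constant $\mu$. Let $L$ be the smoothness constant of $f$, and let $\hat L$ be the larger of $L$ and the maximal Frobenius norm of $\nabla f$ near $\mathrm{St}$. To reduce the error by a factor $\zeta$, their theorem requires at least order

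$$\frac{\hat L}{\mu}\max\Big\{1,\frac{\hat L}{\lambda}\Big\}^3\log\frac1\zeta\tag{2}$$

iterations. We replace (2) by

$$O\Big(\Big(\frac1{\alpha\mu}+\frac1{\alpha\lambda}\Big)\log\frac1\zeta+\frac{\ell}{\lambda}\sqrt{\frac{\Delta}{\mu}}\Big),\tag{3}$$

which holds for every $\alpha\le\min\{1/(256\ell),1/(2\lambda)\}$. Here $\ell=L+\max_{\mathrm{St}}\|\nabla f\|_2\le2\hat L$, and $\Delta$ is the depth of the basin on which the PŁ inequality holds. The table compares the two bounds, with $\kappa=\ell/\mu$.

| Regime | Bound of [1] | This paper |
|---|---|---|
| best $\lambda$, with $\hat L\asymp\sqrt r\,\ell$ (as can occur in PCA) | $\sqrt r\,\kappa\log\frac1\zeta$ | $\kappa\log\frac1\zeta$ |
| $\lambda\asymp\sqrt{\mu\ell}$, with $\hat L\asymp\ell$ | $\kappa^{5/2}\log\frac1\zeta$ | $\kappa\log\frac1\zeta$ |
| $\lambda\asymp\mu$, with $\hat L\asymp\ell$ | $\kappa^4\log\frac1\zeta$ | $\kappa\log\frac1\zeta+\kappa^{3/2}$ |

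The paper proceeds as follows.

1. Section II recalls the algorithm and the identities satisfied by one step.
2. Section III shows that every PŁ basin has depth at most $2\pi\ell$, constructs a merit function, and proves (3). It also recovers the classical contraction factor of gradient descent near the minimizers, for all $\alpha<2/\ell$ and suitable $\lambda$.
3. Section IV shows that the rate and the delay in (3) are tight. In particular, a penalty of order at least $\sqrt{\mu\ell}$ is necessary and sufficient for a worst-case bound $O(\kappa\log\frac1\zeta)$ on the whole basin.

### A. Related Literature

*1) Retraction-Based Riemannian Optimization:* The standard theory is in [5]. Quadratic objectives on $\mathrm{St}$ satisfy a local PŁ inequality [6]. The relation between PŁ and quadratic growth is treated in [7], and topological consequences of a global PŁ inequality are studied in [8]. The use of the spectral norm of the gradient on $\mathrm{St}$ is known for feasible methods [9], [10], and [10] pairs it with the nuclear norm.

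*2) Retraction-Free Approaches:* The closest result is [1], which relies on a gradient domination lemma from [4]. Two kinds of merit function appear in this literature. Smooth functions of Fletcher type are used in [3], [11], [12], and the unsquared constraint residual is used in [13], [14]. Our merit function combines these two ideas by applying them to different parts of the residual.

Recent work on landing covers explicit penalties [15], line searches [16], nonsmooth objectives [14] and second-order steps [17]. Su and Huang [18] match the local rate of Riemannian gradient descent with a different infeasible method, based on a line search and a Newton–Schulz step. They point out that the bound of [1] deteriorates for both small and large penalties. We determine how much of that loss belongs to the landing algorithm itself, with a nonasymptotic bound on the whole basin. Our lower bounds concern this algorithm only. They do not exclude local acceleration by momentum, which is known for smoother Euclidean PŁ functions [19].

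## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. We often use $|\langle A,B\rangle|\le\|A\|_2\|B\|_*$ and $\|A^\top A\|_*=\|A\|^2$. The symmetric and skew parts of a matrix are denoted by $\mathrm{sym}$ and $\mathrm{skew}$, and $t_+=\max\{t,0\}$.

The constraint residual and the safety region of [3] are

$$E(x)=x^\top x-I_r,\qquad \mathrm{St}^\epsilon=\{x:\|E(x)\|\le\epsilon\}.$$

For $x\in\mathrm{St}^{3/4}$, let $\bar x=x(x^\top x)^{-1/2}$ be its projection onto $\mathrm{St}$. The projection is used only in the analysis.

### B. Riemannian Optimization

Define

$$\Psi(x)=\mathrm{skew}(\nabla f(x)x^\top),\qquad M(x)=\mathrm{sym}(x^\top\nabla f(x)),$$

and set $\mathrm{grad} f(x)=\Psi(x)x$, as in [1]. Then $\langle\nabla f,\mathrm{grad} f\rangle=\|\Psi\|^2$. For $y\in\mathrm{St}$,

$$\tfrac12\|\nabla f(y)-yM(y)\|\le\|\mathrm{grad} f(y)\|\le\|\Psi(y)\|.\tag{4}$$

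The first inequality follows from the orthogonal decomposition $\mathrm{grad} f=y\,\mathrm{skew}(y^\top\nabla f)+\frac12(I-yy^\top)\nabla f$. The same sum without the factor $\frac12$ equals $\nabla f-yM$.

### C. Retraction-Free Algorithm

**Algorithm 1 (Landing [2], [3]).** Given $x_0$ and $\alpha,\lambda>0$, iterate

$$x_{k+1}=x_k-\alpha\Lambda(x_k),\qquad \Lambda(x)=\Psi(x)x+\lambda xE(x).$$

Consider a step $x^+=x-s$ with $s=\tau\Lambda(x)$, and put $\eta=\tau\lambda$. Quantities without an argument are evaluated at $x$, and a superscript $+$ denotes their values after the step. We abbreviate $\psi=\|\Psi\|$ and $e=\|E\|$. Since $\Psi$ is skew, the two terms of $\Lambda$ are orthogonal, and

$$\begin{aligned}
E^+&=(1-2\eta)E-2\eta E^2+s^\top s,\\
\langle\nabla f,s\rangle&=\tau\psi^2+\eta\langle M,E\rangle,\\
\|s\|^2&\le\|x\|_2^2\,(\tau^2\psi^2+\eta^2e^2).
\end{aligned}\tag{5}$$

## III. Theoretical Analysis

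We state the assumptions, construct the merit function, and then prove the convergence theorems.

### A. Technical Assumptions

**Assumption III.1 (Lipschitz Gradient).** The gradient $\nabla f$ is $L$-Lipschitz in the Frobenius norm on $\{x:\|x\|_2\le2\}$. We put $G=\max_{y\in\mathrm{St}}\|\nabla f(y)\|_2$ and fix $\ell\ge L+G$.

**Assumption III.2 (PŁ Basin).** For some $\Delta>0$, the set $\mathcal C$ is a connected component of $\{y\in\mathrm{St}:f(y)\le f^*+\Delta\}$. On $\mathcal C$, the function $f$ is nonconstant, has minimum $f^*$, and satisfies

$$f(y)-f^*\le\frac1{2\mu}\|\mathrm{grad} f(y)\|^2.$$

We denote the set of minimizers in $\mathcal C$ by $\mathcal S$. They need not be isolated. Corollary III.8 treats the PŁ condition on a distance neighborhood, which is the form used in [1].

**Lemma III.3.** Under Assumption III.1, let $x\in\mathrm{St}^{3/4}$ and $\|x'\|_2\le2$. Then $\|\nabla f(x)\|_2\le\ell$, and

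$$\max\{\|\Psi(x')-\Psi(x)\|,\ \|M(x')-M(x)\|\}\le3\ell\|x'-x\|,\tag{6}$$

$$\|\mathrm{grad} f(\bar x)\|\le\psi+2\ell e,\tag{7}$$

$$\big|f(\bar x)-f(x)+\tfrac12\langle M,E\rangle\big|\le\ell e^2.\tag{8}$$

*Proof.* The singular values $\sigma_i$ of $x$ lie in $[\frac12,\frac43]$. Hence $\|x-\bar x\|\le\frac23e\le\frac12$, which gives $\|\nabla f(x)\|_2\le\ell$.

For (6), use

$$\nabla f(x')x'^\top-\nabla f(x)x^\top=(\nabla f(x')-\nabla f(x))x'^\top+\nabla f(x)(x'-x)^\top$$

and the analogous identity for $x^\top\nabla f(x)$. Inequality (7) follows from (4) and (6).

The matrix $\bar x-x+\frac12xE$ has singular values $\frac12(\sigma_i-1)^2(\sigma_i+2)$, and $\langle M,E\rangle=\langle\nabla f,xE\rangle$. Expanding $f$ at $x$ therefore bounds the left side of (8) by $\frac\ell2\sum_i(\sigma_i-1)^2(\sigma_i+3)$. This is at most $\ell e^2$, because $\sigma+3\le2(\sigma+1)^2$ for $\sigma\ge\frac12$. ∎

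The range of $f$ on $\mathrm{St}$ can have length of order $rG$. A PŁ basin, however, has depth $O(G)$ in every dimension. This fact will replace the safety step size of [1], [3].

**Proposition III.4 (Depth of a Basin).** Under Assumptions III.1 and III.2, $\Delta\le2\pi G$.

*Proof.* We have $d\ge2$ because $f$ is nonconstant on $\mathcal C$. For a line $v\in\mathbb{RP}^{d-1}$, let $R(v)$ be the product of the reflections across $v^\perp$ and $e_1^\perp$. It is a rotation in a single plane. We use the classical fact that

$$\mathbb{RP}^{d-1}\times\dots\times\mathbb{RP}^1\to SO(d),\qquad(v_{d-1},\dots,v_1)\mapsto R(v_{d-1})\cdots R(v_1)\tag{9}$$

has degree one modulo 2. Indeed, it is cellular and maps the open top cell homeomorphically onto the open top cell [20, Prop. 3D.1]. Every map homotopic to (9) is therefore surjective.

Suppose that $a=\Delta-2\pi G>0$. Fix $y_*\in\mathcal S$ and define

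$$\mathcal B=\{Q\in SO(d):Qy_*\in\mathcal C\},\qquad\mathcal A=\{Q\in\mathcal B:f(Qy_*)\le f^*+a\}.$$

Write $R(v)=\exp(\vartheta J)$, where $0\le\vartheta\le\pi$ and $J$ is skew with $\|J\|_*=2$. For $y\in\mathrm{St}$, the derivative of $t\mapsto f(\exp(tJ)y)$ is at most $2G$. If $y\in\mathcal C$ and $f(y)\le f^*+a$, this path stays in the sublevel set for $0\le t\le\vartheta$, and hence in $\mathcal C$. Thus $R(v)\mathcal A\subseteq\mathcal B$.

Let $\phi_t$ be the flow of $\dot Q=-\Psi(Qy_*)Q$ on $SO(d)$. Along it, $f(Qy_*)$ has derivative $-\|\Psi\|^2$, so $\mathcal B$ is forward invariant. There are no stationary points in $\mathcal C\setminus\mathcal S$. By compactness, $\phi_T(\mathcal B)\subseteq\mathcal A$ for some $T$.

Now set $Q_1=R(v_1)$ and $Q_i=R(v_i)\phi_T(Q_{i-1})$. Since $I\in\mathcal A$, induction gives $Q_i\in\mathcal B$ for all $i$. Shrinking $T$ to zero is a homotopy from $Q_{d-1}$ to (9), so $\mathcal B=SO(d)$.

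Consequently $\mathcal C$ is an entire connected component of $\mathrm{St}$. A maximizer of $f$ on it is stationary and therefore lies in $\mathcal S$. This makes $f$ constant on $\mathcal C$, a contradiction. ∎

### B. Merit Function

Fix $\lambda>0$ and a step size

$$0<\alpha\le\min\Big\{\frac1{256\ell},\frac1{2\lambda}\Big\}.\tag{10}$$

Set

$$\beta=512\Big(\ell+\frac{\ell^2}{\lambda}\Big),\qquad\gamma=\min\Big\{\frac\beta8,\frac1{4\alpha}\Big\}\ge64\ell.$$

For a symmetric $r\times r$ matrix $B$, write $b=\|B\|$ and $n=\|E(x)-B\|_*$, and define

$$W(x,B)=f(x)-f^*-\tfrac12\langle M(x),B\rangle+P,\qquad P=\beta b^2+\gamma n.$$

Along the iterates we use $B_k=(1-2\alpha\lambda)^kB_0$ and $W_k=W(x_k,B_k)$.

For $B=E(x)$, this is the merit function of [1], [3], shifted by $f^*$, with penalty weight $4\beta$. If $B_0=E(x_0)$, then $B_k$ tracks the initial residual, and $E(x_k)-B_k$ is the residual created along the way. Charging the latter in the nuclear norm lets the step size be independent of small $\lambda$.

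**Lemma III.5.** Let Assumption III.1 and (10) hold.

1. If $x\in\mathrm{St}^{3/4}$, then $\ell e^2\le P/16$ and
$$\big|W-(f(\bar x)-f^*)-P\big|\le P/16.\tag{11}$$
2. If $x\in\mathrm{St}^{1/4}$ and $0\le\tau\le\alpha$, then
$$W\big(x-\tau\Lambda(x),(1-2\tau\lambda)B\big)\le W(x,B)-\frac\tau2\psi^2-\frac{\tau\lambda}4P.\tag{12}$$

*Proof.* Expanding $\|E-(E-B)\|^2$ gives

$$e^2\le b^2+2\|E\|_2\,n.\tag{13}$$

By (8) and $\|M\|_2\le\frac43\ell$, the left side of (11) is at most

$$\ell e^2+\tfrac23\ell n\le\ell b^2+3\ell n\le P/16.$$

This proves part 1.

For part 2, we have $\|x\|_2^2\le\frac54$, $\|M\|_2\le\frac98\ell$, $\eta\le\frac12$ and $\|x^+\|_2\le2$. By (5) and (6),

$$\begin{aligned}
f(x^+)-f(x)&\le-\tau\psi^2-\eta\langle M,E\rangle+\tfrac\ell2\|s\|^2,\\
-\tfrac12\langle M^+,B^+\rangle+\tfrac12\langle M,B\rangle&\le\eta\langle M,B\rangle+\tfrac32\ell\|s\|b,\\
(b^+)^2-b^2&\le-2\eta b^2,\\
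n^+-n&\le-2\eta n+2\eta e^2+\|s\|^2.
\end{aligned}$$

We add these with weights $1,1,\beta,\gamma$. The two inner products contribute at most $\frac98\eta\ell n$. Using (5), $\tau\gamma\le\frac14$ and Young's inequality, the terms containing $s$ satisfy

$$\begin{aligned}
(\gamma+\tfrac\ell2)\|s\|^2&\le\tfrac38\tau\psi^2+\tfrac34\eta\gamma e^2,\\
\tfrac32\ell\|s\|b\le2\ell(\tau\psi+\eta e)b&\le\tfrac18\tau\psi^2+8\tau\ell^2b^2+\eta\ell(e^2+b^2).
\end{aligned}$$

The total coefficient of $e^2$ is at most $3\eta\gamma$, and $e^2\le b^2+n/2$ by (13). Therefore

$$W^+-W\le-\frac\tau2\psi^2-\eta\Big(2\beta-\frac{8\ell^2}\lambda-\ell-3\gamma\Big)b^2-\eta\Big(\frac\gamma2-\frac{9\ell}8\Big)n.$$

The two brackets are at least $\beta$ and $\gamma/4$, which gives (12). ∎

Call a pair $(x,B)$ *admissible* if

$$x\in\mathrm{St}^{3/4},\qquad\bar x\in\mathcal C,\qquad W(x,B)\le\Delta.$$

In particular, every $x\in\mathcal C$ gives an admissible pair $(x,0)$, with $W=f(x)-f^*$.

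**Lemma III.6 (Safety and Gradient Domination).** Let Assumptions III.1 and III.2 and (10) hold, and let $(x,B)$ be admissible. Then $x\in\mathrm{St}^{1/4}$, the pair $(x-\alpha\Lambda(x),(1-2\alpha\lambda)B)$ is admissible, and

$$W-W^+\ge\min\Big\{\frac{\alpha\lambda W}9,\ \frac{\alpha H^2}8,\ \frac{\lambda H}{128\ell}\Big\},\qquad H=\sqrt{\mu W}.\tag{14}$$

*Proof.* Since $f(\bar x)\ge f^*$, inequality (11) and Proposition III.4 give $0\le P\le\frac{16}{15}W<7\ell$. Hence $b<\frac18$, $n<\frac18$ and $e\le b+n<\frac14$.

Let $x(\tau)=x-\tau\Lambda(x)$, and let $\tau_1\le\alpha$ be maximal such that $x(\tau)\in\mathrm{St}^{3/4}$ on $[0,\tau_1]$. By (11) and (12), the projection of this path stays in $\{f\le f^*+\Delta\}$, and hence in $\mathcal C$. The pair at $\tau_1$ is therefore admissible, so $\|E(x(\tau_1))\|<\frac14$. Maximality now forces $\tau_1=\alpha$.

It remains to bound $D=\frac\alpha2\psi^2+\frac{\alpha\lambda}4P$ from below. If $f(\bar x)-f^*<W/2$, then (11) gives $P\ge\frac8{17}W$, so $D\ge\alpha\lambda W/9$.

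Otherwise, the PŁ inequality and (7) give $H\le\psi+2\ell b+2\ell n$. One of the following cases then holds.

- $\psi\ge H/2$. Then $D\ge\alpha H^2/8$.
- $b\ge H/(8\ell)$. Since $\lambda\beta\ge512\ell^2$, we get $D\ge128\alpha\ell^2b^2\ge2\alpha H^2$.
- $n\ge H/(8\ell)$ and $\gamma=\beta/8$. Since $n<\frac18$, we get $D\ge16\alpha\ell^2n\ge128\alpha\ell^2n^2\ge2\alpha H^2$.
- $n\ge H/(8\ell)$ and $\gamma=1/(4\alpha)$. Then $D\ge\lambda n/16\ge\lambda H/(128\ell)$. ∎

### C. Linear Convergence of the Landing Algorithm

**Theorem III.7.** Let Assumptions III.1 and III.2 hold, let $\lambda>0$, and let $\alpha$ satisfy (10). Suppose that $(x_0,B_0)$ is admissible for some $B_0$. Then the iterates of Algorithm 1 stay in $\mathrm{St}^{1/4}$ and converge R-linearly to a point of $\mathcal S$. For all $k\ge0$,

$$f(\bar x_k)-f^*+\ell\|E(x_k)\|^2\le W_k\le\Big(1-\frac{\alpha\min\{\mu,\lambda\}}9\Big)^{(k-K)_+}W_0,\tag{15}$$

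where

$$K=\frac{256\,\ell}\lambda\sqrt{\frac{W_0}\mu}.$$

One can take $K=0$ if $\max\{\mu,\lambda\}\ge15\alpha\ell\sqrt{\mu W_0}$, and in particular whenever $\lambda\ge\sqrt{\mu\ell}/6$.

*Proof.* By Lemma III.6, every pair $(x_k,B_k)$ is admissible, and $W_k$ is nonnegative and nonincreasing. The first inequality in (15) follows from part 1 of Lemma III.5.

By (14), each step either multiplies $W_k$ by at most $1-\alpha\min\{\mu,\lambda\}/9$, or has $W_k>0$ and

$$W_{k+1}\le W_k-\frac{\lambda\sqrt{\mu W_k}}{128\ell}.$$

A step of the second kind lowers $\sqrt{W_k}$ by at least $\lambda\sqrt\mu/(256\ell)$. There are at most $K$ such steps, which proves (15).

If $\max\{\mu,\lambda\}\ge15\alpha\ell\sqrt{\mu W_0}$, then $\lambda\sqrt{\mu W_k}/(128\ell)\ge\alpha\min\{\mu,\lambda\}W_k/9$ for all $k$. Every step is then of the first kind. Since $W_0\le2\pi\ell$ and $\alpha\ell\le1/256$, the condition $\lambda\ge\sqrt{\mu\ell}/6$ suffices.

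Finally, at step $k$ we have $\psi^2\le2W_k/\alpha$ and $e^2\le W_k/\ell$. By (5), $\|x_{k+1}-x_k\|=O(\sqrt{W_k})$. The iterates therefore converge R-linearly, and (15) places the limit in $\mathcal S$. ∎

We next recover the form of the hypotheses in [1]. As usual, we read the local PŁ condition as including $f\ge f^*$ on the neighborhood. The proof is the standard Łojasiewicz length argument; see [7].

**Corollary III.8.** Let Assumption III.1 and (10) hold, with $f$ nonconstant on each component of $\mathrm{St}$. Let $\mathcal S_0$ be the set of local minimizers of (1) with value $f^*$. Suppose that

$$0\le f(y)-f^*\le\frac1{2\mu}\|\mathrm{grad} f(y)\|^2$$

for all $y\in\mathrm{St}$ within distance $2\delta$ of $\mathcal S_0$. Then Theorem III.7 applies to every $x_0\in\mathrm{St}^{3/4}$ with $\mathrm{dist}(\mathcal S_0,x_0)\le\delta$ and $W_0\le\mu\delta^2/8$.

*Proof.* Put $\Delta=\mu\delta^2/8$. Take $y\in\mathrm{St}$ with $f(y)\le f^*+\Delta$ and $\mathrm{dist}(\mathcal S_0,y)<3\delta/2$, and follow the flow $\dot y=-\mathrm{grad} f(y)$. While it lies in the neighborhood and $f>f^*$,

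$$\frac{d}{dt}\sqrt{f-f^*}\le-\sqrt{\mu/2}\,\|\dot y\|.$$

Its length is thus at most $\delta/2$. It converges to a stationary point in the interior of the neighborhood, which has value $f^*$ and so lies in $\mathcal S_0$. Hence the sublevel set contains no point whose distance to $\mathcal S_0$ lies in $(\delta/2,3\delta/2)$.

For $z\in\mathrm{St}$,

$$\|x_0-z\|^2-\|x_0-\bar x_0\|^2=\big\langle(x_0^\top x_0)^{1/2},(\bar x_0-z)^\top(\bar x_0-z)\big\rangle\ge\tfrac12\|\bar x_0-z\|^2.$$

So $\mathrm{dist}(\mathcal S_0,\bar x_0)\le\sqrt2\delta<3\delta/2$. Also $f(\bar x_0)\le f^*+\Delta$ by (11). The component $\mathcal C$ of the sublevel set through $\bar x_0$ therefore stays within $\delta/2$ of $\mathcal S_0$ and has minimum $f^*$. If $f$ were constant on $\mathcal C$, then $\mathcal C$ would be open and closed in $\mathrm{St}$, which is excluded. Thus Assumption III.2 holds and the initial pair is admissible. ∎

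*Comparison with [1].* The factor in [1] is $1-\alpha\rho\mu'/2$, where

$$\rho\le\tfrac12,\qquad\alpha\le\rho/L',\qquad\mu'\le\mu\min\{1,\lambda^2/(9\hat L^2)\}.$$

The constant $L'$ dominates both $\hat L$ and the smoothness constant of their merit function, whose penalty weight is at least $2\hat L^2/(3\lambda)$. Applying (8) along a normal direction shows that $L'$ is at least a constant times $\hat L^2/\lambda$. This gives (2). Their bound on that smoothness constant also involves third-order information about $f$, which Theorem III.7 does not use.

For the PCA objective $f(x)=-\langle A^\top Ax,xD\rangle$ of [1], one may take $\ell=4\|A\|_2^2\|D\|_2$, whereas $\hat L\ge2(\sum_{i\le r}\sigma_i(A)^4D_{ii}^2)^{1/2}$. When the summands are comparable, we gain a factor of order $\sqrt r$ even at the best $\lambda$.

*Other exponents.* Suppose the PŁ inequality is replaced by $\|\mathrm{grad} f\|\ge c(f-f^*)^\theta$ on $\mathcal C$, with $\frac12<\theta<1$. Proposition III.4 and Lemma III.6 hold with the same proofs and $H=c(W/2)^\theta$. Then $W_k\to0$, the middle term of (14) is eventually the smallest, and $W_k=O(k^{-1/(2\theta-1)})$.

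The absolute constants in Theorem III.7 are not optimized. Close to $\mathcal S$ they can be removed, and the factor $1-\alpha\mu(2-\alpha\ell)$ from Polyak's analysis of gradient descent [21] appears.

**Theorem III.9.** Let Assumptions III.1 and III.2 hold, with $0<\alpha<2/\ell$ and $0<\alpha\lambda<1$. Let

$$\max\{1-\alpha\mu(2-\alpha\ell),\ (1-2\alpha\lambda)^2\}<q<1.$$

Then there are $\beta'\ge2\ell$ and a forward invariant neighborhood of $\mathcal S$ on which $\mathcal L=f-f^*-\frac12\langle M,E\rangle+\beta'\|E\|^2$ satisfies

$$f(\bar x_k)-f^*+\ell\|E(x_k)\|^2\le\mathcal L(x_k)\le q^k\mathcal L(x_0).$$

*Proof.* Put $\Phi=f-f^*-\frac12\langle M,E\rangle$ and $\eta=\alpha\lambda$. The symbol $o(\cdot)$ refers to $\mathrm{dist}(\mathcal S,x)\to0$, and $C$ denotes constants independent of $\beta'$. Near $\mathcal S$ we have $\bar x\in\mathcal C$. Moreover $\psi,e=o(1)$, $\|x\|_2=1+o(1)$ and $\|M\|_2\le G+o(1)$.

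By (5), $e^+\le|1-2\eta|e+o(\psi+e)$. By (5) and (6),

$$\begin{aligned}
\Phi^+-\Phi&\le-\alpha\psi^2+\tfrac12(L+\|M\|_2)\|s\|^2+\eta\|M\|_2e^2+\tfrac32\ell\|s\|e^+\\
&\le-\alpha(1-\alpha\ell/2)\psi^2+Ce(\psi+e)+o(\psi^2+e^2).
\end{aligned}$$

The PŁ inequality, (7) and (8) give $\Phi\le\psi^2/(2\mu)+Ce(\psi+e)$. Hence

$$\begin{aligned}
\mathcal L^+-q\mathcal L\le{}&-\Big(\alpha-\frac{\alpha^2\ell}2-\frac{1-q}{2\mu}\Big)\psi^2-\beta'\big(q-(1-2\eta)^2\big)e^2\\
&+Ce(\psi+e)+o(\psi^2+e^2).
\end{aligned}$$

Both brackets are positive. Fix $\beta'\ge2\ell$ so large that the quadratic form in $(\psi,e)$ is negative definite. Then $\mathcal L^+\le q\mathcal L$ within some distance $\delta_1$ of $\mathcal S$. There, (8) gives $\mathcal L\ge f(\bar x)-f^*+\ell e^2$, which is positive off $\mathcal S$.

The iteration is continuous and fixes the compact set $\mathcal S$ pointwise. It therefore maps some $\delta_2$-neighborhood of $\mathcal S$, with $\delta_2<\delta_1$, into the $\delta_1$-neighborhood. Let $c>0$ be the minimum of $\mathcal L$ over distances in $[\delta_2,\delta_1]$. The set $\{x:\mathrm{dist}(\mathcal S,x)<\delta_2,\ \mathcal L(x)<c\}$ is forward invariant. ∎

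## IV. Worst-Case Examples

We test the bounds on two explicit families. The first concerns the linear rate, and the second concerns the delay $K$.

### A. The Linear Rate

Take $d=r=2$ and $f(x)=-G\operatorname{tr}x$, so that $L=0$. Identify scaled rotations with complex numbers $x=|x|e^{i\theta}$. Algorithm 1 becomes

$$x^+=\big(1-\alpha\lambda(|x|^2-1)-i\alpha G\operatorname{Im}x\big)x.$$

At the minimizer $x=1$, the radial and angular multipliers are $1-2\alpha\lambda$ and $1-\alpha G$. With $\ell=G$, the minimizer is unstable if $\alpha>2/\ell$ or $\alpha\lambda>1$. Neither threshold in Theorem III.9 can therefore be raised.

On the rotations, $f-f^*=2G(1-\cos\theta)$ and $\|\mathrm{grad} f\|^2=2G^2\sin^2\theta$. Given $\mu\le\ell/2$, choose $G=2\mu$. Assumption III.2 then holds on $|\theta|\le\pi/2$. Under (10), real starting points near $1$ give the asymptotic error factor $(1-2\alpha\lambda)^2$. Nonreal starting points give $\theta_{k+1}/\theta_k\to1-2\alpha\mu$. Thus the order $\alpha\min\{\mu,\lambda\}$ in (15) cannot be improved.

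### B. The Delay

The delay affects (3) only when it exceeds a constant times $1/(\alpha\min\{\mu,\lambda\})$. In that regime it is unavoidable.

**Theorem IV.1.** There is an absolute constant $C$ with the following property. Let $\ell,\mu,\lambda>0$ and $0<\Delta_0\le\ell$, let $\alpha$ satisfy (10), and suppose that

$$K_0\triangleq\frac\ell\lambda\sqrt{\frac{\Delta_0}\mu}\ge\frac C{\alpha\min\{\mu,\lambda\}}.$$

Then there are $d$, $r$, a $C^\infty$ function $f$ satisfying Assumptions III.1 and III.2 with constants $\ell$, $\mu$ and some $\Delta\in[\Delta_0/C,\Delta_0]$, and an admissible pair $(x_0,0)$, such that

$$f(\bar x_k)-f^*\ge\tfrac25\Delta\qquad\text{for all }k\le K_0/C.$$

In the construction, one column rotates just fast enough to keep its residual constant. At that residual, a perturbation of $f$ that vanishes on $\mathrm{St}$ cancels almost all of the useful gradient.

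*Proof.* Rescaling $f,\mu,\lambda,\Delta_0$ by $1/\ell$ and $\alpha$ by $\ell$, we may assume $\ell=1$. We choose a large absolute constant $A$, and then $C$ sufficiently large in terms of $A$.

*Step 1: parameters.* Put $R=\sqrt{\Delta_0/\mu}$ and $h=\mu R$. The hypotheses give

$$\alpha R\ge C,\qquad\lambda\le\alpha h/C,\qquad h\le1/C,\qquad\mu\le1/C^2.$$

Set $\varepsilon=Ah\le\frac18$, $\rho=R/A$ and $j=\lceil1/\varepsilon\rceil$. Define $\omega\in(0,\pi/2)$ by $\cos\omega=1-\alpha\lambda\varepsilon$, so that $\omega^2\le3\alpha\lambda\varepsilon$. Put

$$\nu=\frac{2\sin\omega}\alpha,\qquad\sigma=\frac{\nu+2\omega/\alpha}h,\qquad p=h+\frac{2\sigma\omega}\alpha,\qquad\Delta=5p\rho.$$

Since $\sigma\le4\omega/(\alpha h)$, we have

$$\sigma^2\le48A/C\le1,\qquad\sigma\omega\le12A\lambda.\tag{16}$$

It follows that $\nu\le h\le p\le2h$ and $5\Delta_0/A\le\Delta\le10\Delta_0/A$.

*Step 2: the objective.* Let $r=2m+1$ and $d=2r$, where $m\ge(48\rho)^2$ is chosen in Step 5. Let $\mathcal V$ be the space of block diagonal matrices

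$$\mathrm{diag}(u,z,\dots,z,z',\dots,z'),$$

whose blocks $u,z,z'$ are $2\times1$, with $z$ and $z'$ each repeated $m$ times. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

For any $x$, read $u,z,z'$ from $\Pi x$ and put $w=\sqrt m\,z_2$ and $v=\sqrt m\,z_2'$. Then $u_1,u_2,v,w$ are orthonormal linear functionals of $x$. Let $\theta$ be the polar angle of $u$.

Fix a smooth even function $g$ with $g(0)=0$ whose derivative is concave and nondecreasing on $[0,\infty)$ and equals $1$ on $[1,\infty)$. Then $|t|-1\le g(t)\le|t|$ for all $t$, and $g(t)\le6g'(t)^2$ for $|t|\le6$. Fix also a smooth $\chi$ supported in $[\frac12,\frac32]$ with $\chi(1)=1$. Define $F(w)=p\rho\,g(w/\rho)$ and

$$\begin{aligned}
\varphi&=\frac1j\,\chi\Big(\frac{|u|^2-1}\varepsilon\Big)\Big[\nu\sin\big(j(\theta-v)\big)+h\sin\big(j(w-4\rho+\sigma v)\big)\Big],\\
f(x)&=F(w)+\tfrac1{16}\|x-\Pi x\|^2-\varphi.
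\end{aligned}$$

The function $\varphi$ is smooth, since $j$ is an integer and $1\le|u|\le2$ on its support. Its amplitude is $O(h\varepsilon)$, and each of the first two derivatives costs a factor $O(1/\varepsilon)$. Its Hessian thus has norm $O(1/A)$. Also $|F''|=O(A\mu)$. Hence $L\le\frac12$.

On $\mathrm{St}$ we have $|u|\le1$, so $\varphi$ vanishes near $\mathrm{St}$. For $y\in\mathrm{St}$, put $N=y-\Pi y$ and $U=\nabla w$. Then

$$\nabla f(y)=F'(w)U+N/8,\qquad\|U\|=1,\qquad\langle U,N\rangle=0.$$

Since $\|\Pi y\|_2\le1$, we get $G\le p+\frac14\le\frac12$. Assumption III.1 holds with $\ell=1$.

*Step 3: the PŁ inequality.* Let $y\in\mathrm{St}$ with $f(y)\le\Delta$. Then $|w|\le6\rho$ and $\|N\|^2\le160/A\le1/64$. Therefore

$$\|y^\top U\|\le|w|/\sqrt m+\|N\|\le\tfrac14.$$

Write $Y=\Pi y$ and $Z=2\,\mathrm{sym}(Y^\top N)$. Feasibility of $y$ gives $Z=(I-Y^\top Y)-N^\top N$. Since $Y(I-Y^\top Y)\in\mathcal V$, the matrix $Z$ is orthogonal to $I-Y^\top Y$. Hence $\|Z\|\le\|N\|^2$, and

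$$\|\mathrm{sym}(y^\top N)\|\le\tfrac32\|N\|^2\le\tfrac14\|N\|.$$

These bounds give $\|M(y)\|\le\frac14(|F'|+\|N\|/8)\le\frac12\|\nabla f(y)\|$. By (4), $\|\mathrm{grad} f(y)\|\ge\frac14\|\nabla f(y)\|$. Consequently

$$f(y)\le\frac6{A\mu}F'(w)^2+4\|N/8\|^2\le\frac{\|\nabla f(y)\|^2}{32\mu}\le\frac{\|\mathrm{grad} f(y)\|^2}{2\mu}.$$

*Step 4: the initial point.* Take $x_0\in\mathcal V$ with $u=(\sqrt{1+\varepsilon},0)$ and $z'=(1,0)$, and let $z$ be the unit vector with $z_1>0$ and $w=4\rho$. Let $\mathcal C$ be the component of $\{y\in\mathrm{St}:f(y)\le\Delta\}$ through $\bar x_0$. Rotating $z$ to $(1,0)$ decreases $f$ to zero, so Assumption III.2 holds with $f^*=0$. The pair $(x_0,0)$ is admissible because

$$W(x_0,0)=F(4\rho)+\gamma\varepsilon\le4p\rho+\frac{Ah}{4\alpha}\le5p\rho,$$

where we used $4\alpha R\ge A^2$.

*Step 5: the trajectory.* On $\mathcal V$, the gradient of $f$ lies in $\mathcal V$, so Algorithm 1 preserves $\mathcal V$ and acts blockwise. Let $J$ be the rotation by $\pi/2$, and put $\eta=\alpha\lambda$ and $\xi=z_1^2+w^2/m-1$. Then

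$$\begin{aligned}
u^+&=\big(1-\eta(|u|^2-1)\big)u-\tfrac\alpha2(\partial_\theta f)Ju,\\
w^+&=(1-\eta\xi)w-\tfrac\alpha2z_1^2\,\partial_wf,\\
z_1^+&=(1-\eta\xi)z_1+\tfrac\alpha{2m}z_1w\,\partial_wf.
\end{aligned}$$

The pair $(v,z_1')$ obeys the analogous equations. As a function of $(u,v,w)$, the restriction of $f$ to $\mathcal V$ does not depend on $m$. The recursion and its initial value are therefore continuous in $1/m$ at $0$. In the limit $m\to\infty$, we have $z_1=z_1'=1$ throughout, and

$$v^+=v-\tfrac\alpha2\partial_vf,\qquad w^+=w-\tfrac\alpha2\partial_wf.$$

We claim that, as long as $w\ge\rho$, the limiting orbit is

$$|u_k|^2=1+\varepsilon,\qquad\theta_k=v_k=k\omega,\qquad w_k=4\rho-k\sigma\omega.$$

At such a point both sine arguments vanish. Hence $\partial_\theta f=-\nu$, $\partial_vf=\nu-h\sigma=-2\omega/\alpha$ and $\partial_wf=p-h=2\sigma\omega/\alpha$. It follows that

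$$u^+=(\cos\omega)u+(\sin\omega)Ju,\qquad v^+=v+\omega,\qquad w^+=w-\sigma\omega,$$

which proves the claim by induction.

By (16), $w_k\ge\frac72\rho$ for all $k\le K_0/C=R/(C\lambda)$, provided $C\ge24A^2$. This involves only finitely many steps. For sufficiently large $m$, the $w$-coordinate of the true $\bar x_k$ is therefore at least $3\rho$ at all of them. Thus $f(\bar x_k)\ge F(3\rho)\ge2p\rho=\frac25\Delta$. ∎

To read off the penalty threshold, take $\alpha=1/(256\ell)$. Theorem III.7 gives $O(\kappa\log\frac1\zeta)$ iterations on every basin when $\sqrt{\mu\ell}/6\le\lambda\le128\ell$. Conversely, let $\kappa$ and $\sqrt{\mu\ell}/\lambda$ both be large. Theorem IV.1 with $\Delta_0=\ell$ gives an instance that needs order $\kappa\sqrt{\mu\ell}/\lambda$ iterations to bring the objective gap below $W_0/3$.

## V. Conclusion

For step sizes satisfying (10), we determined the worst-case rate and delay of the landing algorithm on a PŁ basin, up to absolute constants. The rate is $1-\Theta(\alpha\min\{\mu,\lambda\})$, and the delay is of order $(\ell/\lambda)\sqrt{\Delta/\mu}$. Neither depends on the dimensions or on higher derivatives of $f$. The instance that attains the delay uses an infeasible starting point and a large dimension. Whether the same delay occurs from feasible starting points, or in fixed dimension, remains open.
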